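# Characterizing the dual reporter snapshots that can arise without a causal interaction between genes

Claude

*Autonomous unpublished manuscript*

## Abstract

A gene and a co-regulated reporter have equal normalized covariances with any component that neither affects. Joly-Smith et al. used this identity to detect causal interactions from static snapshots. We ask what else a snapshot can reveal. For transcript counts we give a complete answer in the class of stationary networks with arbitrary feedback, proportional transcription rates and a common degradation rate that may fluctuate extrinsically. Up to arbitrarily small error, a snapshot can arise without causation if and only if, at each level of the target, the two counts are distributed like heads and tails in a coin tossing experiment with a stopping rule. This is equivalent to explicit linear inequalities, which become semidefinite constraints when the reporter is passive. The inequalities detect an interaction that satisfies every polynomial moment identity valid without causation. Fluorescent proteins behave differently. If feedback may act through both of two identical reporters, the covariance identity at each level of the target is the only constraint, up to an error that vanishes exponentially as the relative difference between the reporters becomes uniformly small. A passive reporter obeys a further, sharp bound on correlations.

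## Introduction

Dual reporters were introduced to separate intrinsic from extrinsic noise [2, 3]. Joly-Smith et al. [1] showed that they can also establish causation. If a gene X and a co-regulated reporter Y have different normalized covariances with a component Z, then one of them affects Z. This holds whatever feedback and confounding the rest of the network contains.

Their test uses a single feature of the joint distribution of X, Y and Z. When it finds nothing, a better statistic might still succeed. Alternatively, a network without the interaction might produce the same data, in which case no statistic can. To tell these cases apart, we need the set of all snapshots that can arise without causation.

Earlier work on dual reporters under feedback concerns low moments. Kobayashi et al. [4] used a passive copy of a gene to estimate loop gains in the linear noise approximation. Joly-Smith, Wang and Hilfinger [5] mapped the attainable correlations and noise ratios, which feedback leaves unrestricted when the lifetimes are equal. In causal inference, the corresponding question for graphical models leads to the instrumental inequality [6] and to complete lists of constraints [7]. We know of no such list for dual reporters.

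Here we determine the set for transcript counts with extrinsically fluctuating degradation, with and without a passive reporter. We then examine what survives for fluorescent proteins. The proofs rest on one observation. Feedback can decide when a transcript is made, but not which gene makes it or what becomes of it.

## Results

### Null snapshots set the limit of every test

We use the class of systems of Ref. [1]. A non-explosive Markov reaction network, observed at stationarity, contains the reactions

$$x\xrightarrow{R}x+1,\qquad y\xrightarrow{\alpha R}y+1,\qquad x\xrightarrow{\beta x}x-1,\qquad y\xrightarrow{\beta y}y-1. \tag{1}$$

These change only $x$ or $y$, and no other reaction changes $x$ or $y$. The constant $\alpha>0$ is fixed, and $R$ may depend on every component. The components that X and Y do not affect evolve autonomously, and $\beta$ may be any function of them. We assume *turnover*: molecules present at time $-T$ contribute to the readout at time 0 with probability tending to zero as $T\to\infty$. For transcripts this holds whenever $\beta$ is not permanently zero.

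The target Z takes finitely many values, for example after binning, and the cells with $Z=z$ form a *stratum*. The network is *null* if Z is a function of the unaffected components. The reporter is *passive* if its products enter no rates other than those of their own expression and degradation.

Applied to each stratum, the identity of Ref. [1] says that null networks with finite means satisfy

$$\langle x-y/\alpha\mid z\rangle=0. \tag{2}$$

Let $\mathcal N$ be the closure, in total variation, of the distributions $P(x,y,z)$ of null networks. Let $\mathcal N_{\rm pass}$ be the corresponding closure for passive null networks. Consider a test on finitely many independent cells whose false positive rate is at most $\delta$ for every null network. By continuity, it rejects each member of $\mathcal N$ with probability at most $\delta$.

### Null transcript snapshots are outcomes of stopped coin tossing

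Put $p=1/(1+\alpha)$ and $q=1-p$. Define

$$B(a,b)=\binom{a+b}{a}p^aq^b,\qquad U_{ab}(x,y)=\frac{B(a-x,\,b-y)}{B(a,b)},$$

where $B=0$ if either argument is negative.

**Theorem 1.** *For a distribution $P(x,y,z)$ of transcript counts, the following are equivalent.*

*(a) $P\in\mathcal N$.*

*(b) In every stratum,*

$$\langle U_{ab}(x,y)\mid z\rangle\le 1\qquad\text{for all integers } a,b\ge0. \tag{3}$$

*(c) In every stratum, $(x,y)$ is distributed as the numbers of heads and tails when a coin with heads probability $p$ is tossed until an almost surely finite, possibly randomized, stopping time.*

For $\alpha=1$, the simplest nontrivial inequality is $P(0,0\mid z)+2P(1,0\mid z)\le1$. Each inequality involves finitely many probabilities, so no moment assumptions are needed.

Stopped coin tossing is the classical model of sequential sampling [8], and the equivalence of (b) and (c) is an elementary case of Rost's embedding theorem [9]. The new statement is that these distributions are exactly the ones attainable by null networks.

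Theorem 1 yields a test that misses nothing detectable, through a standard betting construction [10]. Suppose $\alpha$ is known and the cells are independent. For each $a,b,z$ and each $\theta\in\{1/2,1/4,\dots\}$, multiply the factors $1+\theta\,\mathbf 1_{Z=z}(U_{ab}-1)$ over all cells. Average these products with fixed positive weights, and reject if the average exceeds $1/\delta$.

Markov's inequality bounds the false positive rate by $\delta$. If $P\notin\mathcal N$, some factor has a positive mean logarithm, so its product grows exponentially. The power therefore tends to one against every distribution outside $\mathcal N$.

### A passive reporter turns the inequalities into semidefinite constraints

Write the slack in Eq. (3) as

$$H_z(a,b)=B(a,b)\,\big(1-\langle U_{ab}\mid z\rangle\big). \tag{4}$$

Call $(m_b)_{b\ge0}$ a *Stieltjes sequence* if $m_b=\int t^b\mu(dt)$ for a nonnegative measure $\mu$ on $[0,\infty)$. By Stieltjes' theorem [11], this holds if and only if all the matrices $(m_{i+j})_{0\le i,j\le n}$ and $(m_{i+j+1})_{0\le i,j\le n}$ are positive semidefinite.

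**Theorem 2.** *A distribution of transcript counts belongs to $\mathcal N_{\rm pass}$ if and only if, for every stratum $z$ and every $a\ge0$, both*

$$b\mapsto b!\,P(a,b\mid z)\qquad\text{and}\qquad b\mapsto b!\,H_z(a,b)$$

*are Stieltjes sequences.*

The first condition says that Y is a mixture of Poisson variables given X and Z. It tests only passivity. The second tests causation, and Eq. (3) is the nonnegativity of its diagonal matrix entries.

### No moment identity can replace the inequalities

One might try to strengthen Eq. (2) by finding identities for higher moments. No collection of them is sufficient.

**Proposition 3.** *There is a stationary network with $\alpha=1$, constant $\beta$, no feedback and a passive reporter, in which X directly regulates a binary target Z, with the following properties.*

*(a) Its snapshot violates Eq. (3) for $(a,b)=(1,2)$.*

*(b) Its snapshot satisfies every identity $F(\langle g_1\rangle,\dots,\langle g_m\rangle)=0$ that holds for all passive null networks with $\alpha=1$ and finite moments. Here $F$ is any polynomial, and the $g_i(x,y,z)$ are any functions of at most polynomial growth.*

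### For fluorescent reporters with low intrinsic noise, the covariance identity is almost complete

Now let Eq. (1) describe the transcripts, and let $x$ and $y$ denote mature fluorescent protein, measured in a common arbitrary unit. Translation, maturation and protein degradation are first order. Their rate constants are the same for both genes and may depend on the unaffected components, as in Ref. [1].

The contribution of a single transcript to the signal can now vary, and this removes almost all of the structure in Theorem 1.

**Theorem 4.** *Let $\alpha=1$, and let $P$ be a finitely supported distribution of nonnegative intensities $x,y$ and a target $z$ that satisfies Eq. (2). Suppose that, for an integer $n\ge1$, each stratum satisfies*

$$\min(x+y)\ \ge\ n\,\max|x-y|.$$

*Then for every $\varepsilon>0$ there is a null network, with feedback through both reporters, whose snapshot can be coupled to $P$ as follows. With probability at least $1-2^{-n}-\varepsilon$, the values of $z$ agree and both intensities agree to within $\varepsilon$.*

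Suppose intensities are recorded in bins whose edges avoid the support of $P$. A test on $m$ cells that is valid at level $\delta$ for the whole class then rejects $P$ with probability at most $\delta+m2^{-n}$. In this regime, improving on Eq. (2) requires exponentially many cells or a further assumption.

### Passive reporters obey a sharp correlation bound

Passivity is one such assumption.

**Theorem 5.** *Consider a passive null network, of transcripts or fluorescent proteins, with finite second moments. In every stratum in which $x$ and $y$ have positive variances, their coefficients of variation and their Pearson correlation $\rho$ satisfy*

$$\left|\frac{CV_x}{CV_y}-\rho\right|\le\sqrt{\alpha\,(1-\rho^2)}. \tag{5}$$

*Every pair $(CV_x/CV_y,\rho)$ with $CV_x/CV_y>0$ and $|\rho|<1$ that satisfies Eq. (5) is a limit of pairs attained by passive null transcript networks.*

In particular, $CV_x\le\sqrt{1+\alpha}\,CV_y$. For $\alpha=1$, this consequence is an analogue of the known factor of two in second-moment decoupling inequalities [12].

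Eq. (5) detects interactions that Eq. (2) misses. Let $x$ and $y$ be independent Poisson variables of mean one, and let $P(Z=1\mid x,y)=\frac12-\frac14\mathbf 1_{x=1}$. This is realized by a switch of the kind used for Proposition 3. Both strata satisfy Eq. (2). However, the stratum $Z=1$ has $\rho=0$ and $(CV_x/CV_y)^2=2e/(2e-1)>1$.

## Discussion

What a snapshot can show depends on what is measured. Transcript counts carry infinitely many causal constraints, and within the class considered here Theorems 1 and 2 list all of them. For fluorescence data with low intrinsic noise and unrestricted feedback, the identity of Ref. [1] is close to optimal once it is applied to every stratum.

### Proposed additional tests

Eq. (5) can be checked in three-colour data of the kind collected in Ref. [1], by binning the target and computing one covariance matrix per bin. This requires a known $\alpha$ and matched reporter kinetics. The unbinned population provides a control, because it satisfies Eq. (5) whether or not X affects Z.

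Eq. (3) is best suited to single-molecule counts of rare transcripts, where small values of $a$ and $b$ are well sampled.

### Limitations of this study

The results are theoretical and have not been tested on data. They assume equal reporter lifetimes, and the new tests need X and Y to be measured in the same cell.

The networks that prove sufficiency use strongly fluctuating degradation rates and elaborate feedback. They show what cannot be excluded without further assumptions, and are not proposed as models of cells. If $\beta$ is required to be constant, Eqs. (3) and (5) and the conditions of Theorem 2 remain necessary, but we do not claim sufficiency. We have also not characterized the full set of passive fluorescence snapshots.

## Materials and Methods

### Fates of transcripts

Take the snapshot at time 0 and fix $T>0$. Let $\mathcal E$ be generated by the state at time $-T$ and by the reactions of the unaffected components during $[-T,0]$. These reactions can be generated first, because their rates ignore the rest of the network.

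Generate the other reactions from independent Poisson random measures, giving each new transcript its own independent clocks for its degradation and for everything that happens to its proteins. Call its contribution to the readout at time 0 its *fate*. For transcript counts the fate is 0 or 1. Given $\mathcal E$, the fate of a transcript born at time $t$ has a law $\kappa_t$ that is the same for both genes.

Use the filtration that starts with $\mathcal E$ and reveals each transcript's clocks at its birth. The births of X and Y, marked by their fates $w$, have compensators

$$R_t\,dt\,\kappa_t(dw)\qquad\text{and}\qquad \alpha R_t\,dt\,\kappa_t(dw). \tag{6}$$

In a null network Z is $\mathcal E$-measurable, so Eq. (6) also holds conditionally on $Z=z$. We work in one stratum and drop $z$ from the notation.

Let $x_t^*$ and $y_t^*$ be the summed fates of the transcripts born in $(-T,t]$. Then $x_0^*\le x$ and $y_0^*\le y$. By turnover, equality holds with probability tending to one as $T\to\infty$. Hence $(x_0^*,y_0^*)\to(x,y)$ in total variation, and in $L^2$ when second moments are finite. Our necessary conditions are preserved by these limits, so it suffices to prove them for $(x_0^*,y_0^*)$.

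If Y is passive, let $\mathcal G$ be generated by $\mathcal E$ and all randomness except that of Y's births and clocks. Then $R_t$ and $x_t^*$ are $\mathcal G$-measurable. Given $\mathcal G$, the marked births of Y form a Poisson process with the intensity in Eq. (6).

### Clocked networks

All sufficiency proofs use an autonomous clock that moves around a ring of states, leaving each at rate $K$. A *phase* is a block of $K$ states, so its duration tends to one as $K\to\infty$. At the start of each cycle, an unaffected component draws a fresh *program* from a finite set. The program includes the value of Z.

A cycle has three parts:

1. A clearing phase, in which all degradation rate constants equal $K$ and any hidden registers are reset at rate $K$.
2. A fixed number of working phases.
3. A holding block of $K^2$ states, without production or degradation.

Rates that are not mentioned are zero.

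A molecule survives clearing with probability $2^{-K}$. In each construction, the mean number of molecules made per cycle is at most a polynomial in $K$ times one plus the number carried over. For large $K$, the drift criterion therefore gives a stationary distribution. Under it, the first working phase starts from an empty cell with probability tending to one. The holding block occupies a fraction of time tending to one. Thus the limiting snapshot is the outcome of the working phases started from an empty cell. These networks are null and satisfy turnover.

In the transcript constructions, the number of molecules made per cycle has all moments bounded uniformly in $K$. Also, if $N$ of $N_0$ molecules survive clearing, then $\langle N^j\rangle\le 2^{-K}\langle N_0^j\rangle$. All moments of the snapshot therefore stay bounded, and converge, as $K\to\infty$.

### Proof of Theorem 1

For a distribution $P(a,b)$, consider the balance equation

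$$P(a,b)+H(a,b)=\mathbf 1_{a=b=0}+pH(a-1,b)+qH(a,b-1), \tag{7}$$

with $H=0$ at negative arguments. It determines $H$ by induction on $a+b$. Since $B(a,b)=\mathbf 1_{a=b=0}+pB(a-1,b)+qB(a,b-1)$, its solution is

$$H(a,b)=B(a,b)-\sum_{x,y}P(x,y)\,B(a-x,b-y). \tag{8}$$

This is Eq. (4). Thus (b) says that the solution of Eq. (7) is nonnegative.

**(a) implies (b).** Put $S_t=R_t\,\kappa_t(\{1\})$. By Eq. (6), the path $(x_t^*,y_t^*)$ steps right at rate $S_t$ and up at rate $\alpha S_t$. The probability that it leaves $(a,b)$ is

$$H(a,b)=(1+\alpha)\Big\langle\int_{-T}^0S_t\,\mathbf 1_{(x_t^*,y_t^*)=(a,b)}\,dt\Big\rangle\ge0. \tag{9}$$

It leaves to the right with probability $pH(a,b)$ and upwards with probability $qH(a,b)$. Both sides of Eq. (7) then equal the probability of visiting $(a,b)$. This proves (b) for null networks. Since $U_{ab}$ is bounded, (b) passes to the closure.

**(c) implies (b).** The same balance holds when $H(a,b)$ is the probability of reaching $(a,b)$ and tossing again.

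**(b) implies (c).** At $(a,b)$, toss again with probability $H(a,b)/(H(a,b)+P(a,b))$, taking $0/0=0$. By Eq. (7) and induction, $(a,b)$ is visited with probability $H(a,b)+P(a,b)$ and is the final point with probability $P(a,b)$. These last probabilities sum to one, so the rule stops almost surely.

**(b) implies (a).** Truncate this rule after $n$ tosses. The resulting distribution tends to $P$ as $n\to\infty$.

Let the program draw $z$ from its marginal, and then a set $C\subseteq\{(a,b):a+b<n\}$. Each point is included independently, with its continuation probability in stratum $z$. A path visits each point at most once, so stopping on first leaving $C$ implements the truncated rule.

Use one working phase with $R=K\,\mathbf 1_{(x,y)\in C}$. Successive births are independent coin tosses, and the path leaves $C$ before the phase ends with probability tending to one. Let $K\to\infty$ and then $n\to\infty$. ∎

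### Proof of Theorem 2

Write $\pi_t(b)=e^{-t}t^b/b!$, with $\pi_t(b)=0$ for $b<0$.

**Necessity.** Put $L_t=\alpha\int_{-T}^tS_s\,ds$. Given $\mathcal G$, the variable $y_t^*$ is Poisson with mean $L_t$. Using Eq. (9),

$$P(a,b)=\big\langle\mathbf 1_{x_0^*=a}\,\pi_{L_0}(b)\big\rangle,\qquad H(a,b)=(1+\alpha)\Big\langle\int_{-T}^0S_t\,\mathbf 1_{x_t^*=a}\,\pi_{L_t}(b)\,dt\Big\rangle .$$

Multiplying by $b!$ gives Stieltjes sequences. Positive semidefiniteness is preserved under limits.

**Sufficiency.** We first amplify the reporter, as in Mecke's characterization of Cox processes by thinning [13]. We then use the amplified copy as a hidden controller.

Let $\mu_a$ and $\nu_a$ represent $b!P(a,b)$ and $b!H(a,b)$. Since $0\le P,H\le1$, the functions

$$F_a(v)=\int e^{vt}\mu_a(dt),\qquad G_a(v)=\int e^{vt}\nu_a(dt)$$

are analytic for $\operatorname{Re}v<1$. On the unit disc they are the generating functions of $P(a,\cdot)$ and $H(a,\cdot)$. Eq. (7) and analytic continuation give, with $G_{-1}=0$,

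$$F_a=\mathbf 1_{a=0}+p\,(G_{a-1}-G_a)+q\,(v-1)\,G_a\qquad(\operatorname{Re}v<1). \tag{10}$$

For an integer $k\ge1$, define

$$F_a^{(k)}(v)=F_a\big(1+k(v-1)\big),\qquad G_a^{(k)}(v)=(p+kq)\,G_a\big(1+k(v-1)\big).$$

These functions satisfy Eq. (10) with $p$ and $q$ replaced by $1/(1+k\alpha)$ and $k\alpha/(1+k\alpha)$. Their Taylor coefficients at zero are nonnegative.

The measures $e^t\mu_a(dt)$ have total mass one, so they define a random pair $(x,L)$. Under $P$, the variable $y$ is Poisson with mean $L$ given this pair. The functions $F_a^{(k)}$ describe $(x,\tilde y)$, where $\tilde y$ is Poisson with mean $kL$. Hence $(x,\tilde y)$ satisfies Theorem 1(b) with $\alpha$ replaced by $k\alpha$.

Realize $(x,\tilde y)$ by the preceding construction, with $\tilde y$ a hidden component. Add a passive Y with production rate $\alpha R$. In the limit $K\to\infty$, $n\to\infty$, its count is a sum of $x+\tilde y$ geometric variables of mean $\alpha/(1+k\alpha)$. These variables count the Y births before each toss, and are independent of each other and of $(x,\tilde y)$.

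By comparison, $P$ is obtained by taking $y$ to be a sum of $\tilde y$ independent Bernoulli variables of mean $1/k$. One geometric and one Bernoulli variable differ by $O(k^{-2})$ in total variation. The total error is therefore at most

$$\big\langle\min\{1,\ c\,(x/k+\tilde y/k^2)\}\big\rangle$$

for a constant $c=c(\alpha)$. This tends to zero because $\tilde y/k$ converges in distribution to $L$. ∎

If $P$ has finite moments of all orders, the moments converge too. The limit in $K$ was treated above, and the limit in $n$ is monotone. In the last limit, the $j$th factorial moment of Y is at most $\langle((x+\tilde y+j)/k)^j\rangle$, which is bounded uniformly in $k$.

### Proof of Proposition 3

**The network.** Take two equally common, permanent cell types $\lambda\in\{1,2\}$, with $R=\lambda$ and $\alpha=\beta=1$. Given $\lambda$, the counts $x$ and $y$ are independent Poisson variables of mean $\lambda$. Define

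$$\psi(x,1)=\mathbf 1_{x=1},\qquad \psi(x,2)=\tfrac12-x2^{-x},\qquad \phi=\tfrac1{500}+\tfrac12\psi .$$

Then $0\le\psi\le1$. Let $\mathcal L$ be the birth and death generator of $x$ in type $\lambda$. The function $\mathcal L\phi$ is bounded. For large $\Gamma$, the function $f=\Gamma\phi-\mathcal L\phi$ therefore lies strictly between 0 and $\Gamma$.

Let Z switch on at rate $f$ and off at rate $\Gamma-f$. Since $\mathcal L$ is reversible, $P(Z=1\mid x,y,\lambda)=\phi$ is stationary if $\mathcal L\phi+f(1-\phi)-(\Gamma-f)\phi=0$. This holds by the choice of $f$.

A Poisson calculation gives, for all $u$,

$$\big\langle\psi\,u^xe^{-(u-1)\lambda}\big\rangle=\tfrac12\,ue^{-u}+\tfrac12\big(\tfrac12-ue^{-u}\big)=\tfrac14. \tag{11}$$

Let $\bar P$ be the law of $(x,y,\lambda)$, and let $Q=4\psi\bar P$. By Eq. (11) at $u=1$, $Q$ is a probability distribution. Also $P(Z=1)=\frac1{500}+\frac18=0.127$.

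**Part (a).** We have $Q(x=0,y=b)=e^{-4}2^b/b!$ and $Q(x=1,y=b)=2e^{-2}/b!$. For $y=0,1,2$, the values of $U_{12}(0,y)$ are $1,\frac43,\frac43$, and those of $U_{12}(1,y)$ are $\frac23,\frac43,\frac83$. Hence

$$\langle U_{12}\rangle_Q=\tfrac{20}3e^{-2}+\tfrac{19}3e^{-4}>1.018,\qquad \langle U_{12}\mid Z=1\rangle>\frac{1.018/8}{0.127}>1 .$$

**Part (b).** Let $P_0$ have the same $(x,y)$ and $z$ marginals as $P$, but with Z independent of $(x,y)$. Put $P_\varepsilon=(1-\varepsilon)P_0+\varepsilon P$. Each stratum of $P_\varepsilon$ has the form $\bar P+\theta(Q-\bar P)$ with $|\theta|\le\varepsilon$. We claim that $P_\varepsilon\in\mathcal N_{\rm pass}$ for $0\le\varepsilon\le1/3$.

In each stratum, $y$ is Poisson with mean $\lambda$ given $(x,\lambda)$. This gives the first condition of Theorem 2. For the second, substitute $B(a,b)=2\int_0^\infty\pi_t(a)\pi_t(b)\,dt$ into Eq. (8) to obtain

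$$H(a,b)=2\int_0^\infty h_a(t)\,\pi_t(b)\,dt,\qquad h_a(t)=\pi_t(a)-\big\langle\mathbf 1_{\lambda\le t}\,\pi_{t-\lambda}(a-x)\big\rangle .$$

It suffices to show that $h_a\ge0$. There are three ranges of $t$.

- For $t<1$, both $\bar P$ and $Q$ give $h_a(t)=\pi_t(a)$.
- For $1\le t<2$, $\bar P$ gives $\pi_t(a)/2$. Since $Q\le4\bar P$, the value under $Q$ lies between $-\pi_t(a)$ and $\pi_t(a)$.
- For $t\ge2$, we have $\sum_au^ah_a(t)=e^{(u-1)t}\big(1-\langle u^xe^{-(u-1)\lambda}\rangle\big)$. This vanishes under $\bar P$ and, by Eq. (11), under $Q$.

Thus $|h_a^Q-h_a^{\bar P}|\le3h_a^{\bar P}$, which proves the claim.

Each such $P_\varepsilon$ has finite moments, so it is a limit of passive null networks with all moments converging. Any identity in (b) therefore holds for $P_\varepsilon$ when $0\le\varepsilon\le1/3$. Its left side is a polynomial in $\varepsilon$, so it also holds at $\varepsilon=1$. ∎

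### Proof of Theorem 4

Call a *bet of stake $w$* the addition of $w$ to either $x$ or $y$, chosen by a fair coin. We first approximate $P$ by finitely many bets, and then implement the bets in a network.

**The bets.** In each stratum, $D=x-y$ has mean zero and finite support. Its law is therefore a finite mixture of centered laws supported on at most two points $d_-\le0\le d_+$. Let the program draw $z$ and such a pair. Let it also draw totals $s_\pm$ from the conditional laws of $x+y$ given $z$ and $D=d_\pm$.

Starting from $x=y=0$, use bold play [14]: stake $\min(D-d_-,\,d_+-D)$ until $D$ reaches an endpoint. Since $D$ is a bounded martingale, its final value has the centered two-point law. That value and the corresponding total $s$ then have the joint law of $(x-y,\,x+y)$ under $P$.

Each bet ends the game with probability at least $1/2$, and each stake is at most $\max|x-y|$. With probability at least $1-2^{-n}$, the game thus ends within $n$ bets, having spent at most $s$. Abandon it otherwise.

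Spend the remainder of $s$ in $m$ equal stakes. This changes $D$ by a centered variable of variance at most $s^2/m$. For large $m$, both intensities are within $\varepsilon/2$ of their targets, except with probability at most $2^{-n}+\varepsilon/2$.

**The network.** The strategy uses at most $n+m$ bets and finitely many positive stakes. Hidden registers store the outcomes. For each bet $i$ in order, and for each possible stake $w$, run three working phases:

1. Set $R=K$ if no transcript is present and the program and earlier registers call for stake $w$ at bet $i$.
2. Translate at rate $Kw$ per transcript. At rate $K$, register $i$ records which transcript, if any, is present.
3. Degrade transcripts at rate $K$ per molecule.

Proteins mature at rate $K$ throughout, and fluorescence is protein number divided by $K$. All translation and degradation rate constants depend only on the clock.

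As $K\to\infty$, each requested bet produces exactly one transcript, which is equally likely to come from either gene. It adds an intensity that tends to $w$ in probability. A sufficiently large $K$ completes the proof. ∎

### Proof of Theorem 5

**The bound.** Define

$$\Lambda=\int_{-T}^0R_t\!\int w\,\kappa_t(dw)\,dt,\qquad V=\int_{-T}^0R_t\!\int w^2\,\kappa_t(dw)\,dt .$$

By Eq. (6), $\langle V\rangle$ is the mean sum of the squared fates of X. It is at most $\langle(x_0^*)^2\rangle<\infty$. Thus $M=x_0^*-\Lambda$ is the final value of a square-integrable martingale, with $\langle M\rangle=0$ and $\langle M^2\rangle=\langle V\rangle$.

Given $\mathcal G$, the variable $M'=y_0^*/\alpha-\Lambda$ has mean zero and variance $V/\alpha$. It is therefore uncorrelated with $x_0^*$ and $M$. For $D=x_0^*-y_0^*/\alpha=M-M'$, it follows that

$$\langle D\rangle=0,\qquad \operatorname{Var}D=\langle V\rangle/q,\qquad \operatorname{Cov}(x_0^*,D)=\operatorname{Cov}(x_0^*,M).$$

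Apply the Cauchy–Schwarz inequality and let $T\to\infty$. With $D$ now denoting $x-y/\alpha$, we obtain

$$\operatorname{Cov}(x,D)^2\le q\,\operatorname{Var}(x)\,\operatorname{Var}(D). \tag{12}$$

Since $x$ and $y/\alpha$ have equal means, the ratio of their standard deviations is $r=CV_x/CV_y$. Eq. (12) then reads $(r-\rho)^2\le q\,[(r-\rho)^2+1-\rho^2]$, which is Eq. (5).

**Sharpness.** Take Z constant. Fix real numbers $c_1,c_2$ and a large integer $\lambda$, and let the program draw a fair sign $\xi$. Use three working phases:

1. Set $R=\lambda$.
2. Copy $N=\min(x,2\lambda)$ into a hidden register at rate $K$.
3. Set $R=\lambda^{3/4}+c_1(N-\lambda)+c_2\sqrt\lambda\,\xi$, truncated to $[0,2\lambda^{3/4}]$.

The reporter is passive. Let $K\to\infty$ and then $\lambda\to\infty$. The truncations and the Poisson noise of the third phase contribute $o(\sqrt\lambda)$ in $L^2$. After centering and division by $\sqrt\lambda$, the pair $(x,\,y/\alpha)$ therefore has the limiting covariance matrix of

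$$\big((1+c_1)g+c_2\xi,\ \ c_1g+c_2\xi+g'/\sqrt\alpha\big),$$

where $g,g',\xi$ are uncorrelated and have unit variance. In this limit,

$$\operatorname{Var}D=1/q,\qquad \operatorname{Cov}(x,D)=1+c_1,\qquad \operatorname{Var}x=(1+c_1)^2+c_2^2 .$$

As $c_1$ and $c_2$ vary, these values give, up to scale, every covariance matrix that satisfies Eq. (12) with $\operatorname{Var}D>0$. ∎
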